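# The Optimal Width of Set-to-Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Set2Graph model attaches a vector of length $d_1$ to each of $n$ points in $\mathbb R^d$, and predicts every $k$-edge from the vectors at its $k$ nodes. These models are known to be universal, and injective multiset encodings show that $d_1=2nd+d+1$ suffices.

This paper determines the least universal $d_1$ up to an absolute constant, in all parameters. For scalar edge features it has order $d+((n-k)d)^{1-1/k}$, which for graphs is $d+\sqrt{nd}$. On compact domains without repeated points, the same width gives exact representation by continuous maps.

## 1 Introduction

We study functions that take a set $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times d}$ and return a vector in $\mathbb R^p$ for every $k$-edge. Serviansky et al. [1] proposed the model $F^k=\psi\circ\beta\circ\phi$ for such functions. A set-to-set network $\phi$ computes node features in $\mathbb R^{d_1}$, the layer $\beta$ concatenates the features along each edge, and a multilayer perceptron (MLP) $\psi$ decodes the result. Their main theorem says that $F^k$ approximates every continuous equivariant function on a compact set.

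We call $d_1$ the *width*. It determines the size of the broadcast tensor, which has $kn^kd_1$ entries. In the general proof in [1] the width depends on the target and on the accuracy.

How wide must a universal model be? If every node carries its own coordinates and an injective encoding of $X$, then width $2nd+d+1$ suffices, by [4, 5]. No encoder chosen independently of the target can do much better. When the $k$ nodes of an edge coincide, a single feature vector must then identify the whole input, and invariance of domain forces $d_1\ge(n-k+1)d$.

In the model, however, $\phi$ is fitted to the target, and this changes the exponent. In this paper we (i) construct universal models of width $O(d+(nd)^{1-1/k}p^{1/k})$; (ii) determine the optimal width up to an absolute constant; and (iii) replace approximation by equality when the input points are distinct. For graphs with scalar edges and $n\ge4$, the optimal width $W$ satisfies
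$$\sqrt{nd}-1\ \le\ W\ \le\ \sqrt{8nd}+4d+2. \tag{1}$$

## 2 Previous work

**Universality on sets.** DeepSets [2] is universal for equivariant set-to-set functions [3], and approximation rates for set models appear in [8]. The closest work is [1]. Besides its general theorem, it gives an SVD argument with width $3n$ for $k=2$, $p=1$, under additional assumptions on the target. We know of no earlier universal width that is sublinear in $n$ for fixed $k$.

**Latent dimension.** For the pooled vector of an invariant network, dimension $2nd+1$ suffices [4, 5], and dimension $n$ is optimal when $d=1$ [6]. Syed, Nambiar and Siegel [7] prove the lower bound $d(n-1)$ for DeepSets and $\Omega_k((d(n-k))^{1/k})$ for $k$-ary Janossy pooling. These results concern a different bottleneck from ours. Our lower bound follows [6, 7] in using the Borsuk–Ulam theorem, and [7] in confining rows to disjoint neighborhoods. Our general-position arguments use dimension counts of the kind found in [4].

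**Superpositions.** Covering a space by several families of disjoint small cells is the method of Kolmogorov [9] and Ostrand [10]. For exact representation we use Baire category as Kahane did [11], maps into trees as in Bowers [12] and Sternfeld [13], and Sternfeld's duality with measures [14]. These constructions use more families than the dimension of the domain. Here each node gets far fewer, and a second mechanism handles the edges left uncovered.

**Other related methods.** Dividing edge data among endpoints is a classical device in adjacency labeling [15]. Lemma A2 is a continuous counterpart, proved by counting self-stresses as in rigidity theory. Rank bounds for inner-product decoders [16] do not apply to an MLP decoder.

## 3 Set-to-graph models and their width

Throughout, $n\ge4$, $2\le k\le n$, and $|\cdot|$ is the maximum norm.

**Sets and $k$-edges.** A *domain* is a compact set $K\subset\mathbb R^{n\times d}$ invariant under row permutations. Rows may coincide. As in [1], a $k$-edge is a tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct indices. A *target* $G$ assigns a vector $G(X)_{\mathbf i}\in\mathbb R^p$ to each $X\in K$ and each $k$-edge. It is continuous and equivariant: $G(\sigma\cdot X)_{\sigma(\mathbf i)}=G(X)_{\mathbf i}$.

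**The model.** In coordinates,
$$F^k(X)_{\mathbf i}=\psi\big(\phi(X)_{i_1},\dots,\phi(X)_{i_k}\big), \tag{2}$$
where $\phi$ is a DeepSets network with values in $\mathbb R^{n\times d_1}$ and $\psi$ is an MLP. Their hidden layers are unrestricted. The *error* is the maximum of $|F^k(X)_{\mathbf i}-G(X)_{\mathbf i}|$ over $X$ and $\mathbf i$. Let $W=W(n,d,k,p)$ be the least $d_1$ for which every target on every domain can be approximated with arbitrarily small error.

We use two known facts about ReLU networks. MLPs uniformly approximate continuous maps on compact sets [17]. DeepSets networks uniformly approximate continuous equivariant maps $[0,1]^{n\times d}\to\mathbb R^{n\times d_1}$ [3, Corollary 1]. The second fact transfers to any domain by rescaling, Tietze extension and averaging over permutations.

**Removing the symmetry.** Let $\eta(X)=(\sum_i x_i^\alpha)_\alpha\in\mathbb R^D$ list the power sums of total degree at most $n$. They determine $X$ up to row order [3, Section 2]. Define the compact sets
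$$B=\eta(K),\qquad E=\{(\eta(X),x_i):X\in K,\ i\in[n]\},$$
$$Z=\{(\eta(X),x_{i_1},\dots,x_{i_k}):X\in K,\ \mathbf i\text{ a $k$-edge}\}.$$
Define $Z^*\supset Z$ in the same way with repeated indices allowed. We write its points as $z=(b,y)$, $y=(y_1,\dots,y_k)$, and put $e_s(z)=(b,y_s)\in E$.

Suppose $(X,\mathbf i)$ and $(X',\mathbf i')$ give the same point of $Z$. The rows outside the two edges form the same multiset, so some permutation takes $X$ to $X'$ and $\mathbf i$ to $\mathbf i'$. A continuous surjection between compact metric spaces is a quotient map. Hence targets correspond exactly to continuous maps $g:Z\to\mathbb R^p$.

A continuous $f:E\to\mathbb R^{d_1}$ defines equivariant node features $\Phi_f(X)_i=f(\eta(X),x_i)$. The decoder then receives $\bar f(z)=(f(e_1(z)),\dots,f(e_k(z)))$.

## 4 Universality with optimal width

Put
$$N=(n-k)d,\qquad \Lambda=N^{1-1/k}\min\{p,N\}^{1/k},$$
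and, for an integer $m\ge0$,
$$W_m=4d+2+pm^{k-1}+2\left\lfloor\frac N{m+1}\right\rfloor .$$

**Theorem 1.** *The least universal width satisfies*
$$\max\{d,\Lambda/5\}\ \le\ W\ \le\ \min_{m\ge0}W_m\ \le\ 3\Lambda+4d+2 .$$
*In particular, $W=\Theta(d+\Lambda)$ with absolute constants.*

The same order suffices for all edge sizes together.

**Theorem 2.** *Let $k\le n/2$. The set-to-hypergraph model $(F^1,\dots,F^k)$, with $p$ outputs per edge, is universal with one shared $\phi$ of width at most $9\Lambda+4d+2$.*

For inputs without repeated points, the error can be removed.

**Theorem 3.** *Suppose no matrix in $K$ has two equal rows. For every $m\ge0$, every target on $K$ is exactly of the form (2), with a continuous equivariant $\phi$ of width $W_m$ and a continuous $\psi$.*

The upper bound in Theorem 1 has three parts: (i) a system of cells that covers all but a few nodes of each input; (ii) a linear code for the edges among uncovered nodes; and (iii) the passage to networks. Proofs of the lemmas, of Theorem 3 and of Proposition 1 are in the supplementary material. We begin with an informal account for graphs.

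### 4.1 Why a square root suffices for graphs

Let $k=2$, $p=1$, and fix $d$. Each node lays $w$ fine grids over the input space and reports which cell of each grid contains $X$. The name of a cell is discrete, so it can be stored as a direction in the plane. For continuity, the report shrinks to zero at the walls of the cell. One nonzero report locates $X$ and settles every edge at that node.

A node is silent only if $X$ lies on a wall of each of its $w$ grids. For grids in general position, at most about $m=nd/w$ nodes are silent at once. These nodes can share the roughly $m^2$ edge values among them, at about $m$ numbers each. The total width $2w+nd/w$ is smallest when $w$ has order $\sqrt{nd}$.

### 4.2 The general construction

A *cell system with $w$ layers* consists of finite families $\mathcal U_1,\dots,\mathcal U_w$ of nonempty open subsets of $E$, called cells, such that the cells in each family are pairwise disjoint. A point of $E$ is *uncovered* if it lies in no cell. Row $i$ of $X$ is uncovered if $(\eta(X),x_i)$ is.

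**Lemma 1.** *Let $1\le t\le n$, $m\ge0$ and $w=d+1+\lfloor (n-t)d/(m+1)\rfloor$. For every $\delta>0$ there is a cell system with $w$ layers and cells of diameter at most $\delta$, with the following property. If $X\in K$ has at least $t$ uncovered rows, then its uncovered rows take at most $m$ distinct values.*

Call $Y\subset Z^*$ *$m$-thin* if, for each $b\in B$, at most $m$ points of $\mathbb R^d$ occur as entries of tuples $y$ with $(b,y)\in Y$.

**Lemma 2.** *Let $q=d+pm^{k-1}$. There are polynomial maps $A_1,\dots,A_k:(\mathbb R^d)^k\to\mathbb R^{p\times q}$ such that the operator*
$$(Tu)(b,y)=\sum_{s=1}^kA_s(y)\,u(b,y_s),\qquad u\in C(E,\mathbb R^q),$$
*has the following property. For every compact $m$-thin $Y$, continuous $g:Y\to\mathbb R^p$ and $\epsilon>0$, some $u$ satisfies $|Tu-g|<\epsilon$ on $Y$.*

*If no matrix in $K$ has equal rows, one can also require $\|u\|_\infty\le C\|g\|_\infty$, with $C$ independent of $Y$, $g$ and $\epsilon$.*

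The last ingredient is standard.

**Lemma 3.** *Let $f:E\to\mathbb R^{d_1}$ and $g:Z\to\mathbb R^p$ be continuous. Suppose that $\bar f(z)=\bar f(z')$ implies $|g(z)-g(z')|<\epsilon$. Then there is an MLP $\psi$ such that (2) has error less than $\epsilon$ for every $\phi$ sufficiently close to $\Phi_f$ on $K$.*

**Proof of the upper bound in Theorem 1.** Fix $g$, $\epsilon$ and $m$. Choose $\delta$ such that $|z-z'|\le\delta$ implies $|g(z)-g(z')|<\epsilon$. Take the cell system of Lemma 1 with $t=k$, and let
$$Y=\{z\in Z: e_1(z),\dots,e_k(z)\text{ are all uncovered}\}.$$
This set is compact. It is $m$-thin, because a point of $Y$ above $\eta(X)$ exhibits $k$ uncovered rows of $X$. Lemma 2 gives $u$ with $|Tu-g|<\epsilon/2$ on $Y$.

For each cell $U$, choose a continuous $h_U:E\to[0,\infty)$ that is positive exactly on $U$. Give the cells distinct Euclidean unit vectors $\theta_U\in\mathbb R^2$, and define
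$$\tau_r=\sum_{U\in\mathcal U_r}h_U\theta_U,\qquad f(b,x)=\big(x,\ u(b,x),\ \tau_1(b,x),\dots,\tau_w(b,x)\big).$$
The map $f$ has $d+q+2w=W_m$ coordinates.

Suppose $\bar f(z)=\bar f(z')$. The first block of $f$ shows that $z=(b,y)$ and $z'=(b',y)$ with the same $y$. There are two cases.

- Some $\tau_r(e_s(z))$ is nonzero. Its direction identifies a cell containing both $e_s(z)$ and $e_s(z')$. Then $|b-b'|\le\delta$, so $|g(z)-g(z')|<\epsilon$.
- All $\tau_r(e_s(z))$ vanish. Then $z,z'\in Y$, and the second block of $f$ gives $Tu(z)=Tu(z')$. Again $|g(z)-g(z')|<\epsilon$.

Lemma 3 and the universality of DeepSets now give $W\le W_m$.

It remains to choose $m$. If $p\le N$, put $\mu=(N/p)^{1/k}$ and $m=\lfloor\mu\rfloor$. Both $pm^{k-1}$ and $N/(m+1)$ are then at most $N/\mu=\Lambda$. If $p>N$, then $\Lambda=N$ and we take $m=0$. ∎

### 4.3 The lower bound

Call a width *deficient* if there is a target on a cube, with $|G|\le1$, for which (2) has error at least $1$ for every continuous equivariant $\phi$ of that width and every function $\psi$. On this target no model does better than the zero function.

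**Lemma 4.** *(a) Every $d_1<d$ is deficient.*

*(b) Let $X^0$ have exactly $v$ distinct rows, and let the rows indexed by $I\subset[n]$ take at most $m$ values. Suppose $(x^0_{i_1},\dots,x^0_{i_k})$ takes $M$ values as $\mathbf i$ ranges over the $k$-edges inside $I$. Then every $d_1<\min\{vd,pM\}/m$ is deficient.*

**Proof of the lower bound in Theorem 1.** Part (a) gives $W\ge d$, so we may assume $N\ge1$. Put
$$\mu=(N/\min\{p,N\})^{1/k}\ge1,\qquad m=\lceil4\mu\rceil\le5\mu .$$
Then $N/m\ge\Lambda/5$ and $p\mu^k\ge N$. We show that every $d_1<N/m$ is deficient.

- If $m>n$, then $N/m<d$ and (a) applies.
- If $k\le m\le n$, take $X^0$ with distinct rows and $I=[m]$. Then $v=n$ and $M=\binom mk k!\ge(m/k)^k(k/e)^k\ge\mu^k$.
- If $m<k$, fix $m$ distinct points of $\mathbb R^d$ as letters. The $m^k$ words of length $k$ fall into $\binom{k+m-1}{k}\le4^k$ classes under rearrangement, so some class has at least $(m/4)^k\ge\mu^k$ words. Let the first $k$ rows of $X^0$ spell a word of this class, and let the other rows be distinct new points. With $I=[k]$ we have $v\ge n-k$ and $M\ge\mu^k$.

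In the last two cases $\min\{vd,pM\}\ge N$, and (b) applies. ∎

**The graph case.** The upper bound in (1) follows from $W\le W_m$ with $m=\lfloor\sqrt{2nd}\rfloor$. For the lower bound, use Lemma 4(a) if $d>n$. Otherwise use (b) with distinct rows, $m=\lceil\sqrt{nd}\rceil$ and $I=[m]$. This gives $W\ge\min\{nd/m,\,m-1\}\ge\sqrt{nd}-1$.

### 4.4 Hypergraphs and stability

**Proof of Theorem 2.** For $l\le k$, let $Z^l$ be the analogue of $Z$ for $l$-edges, and let $g_l:Z^l\to\mathbb R^p$ be the target. Repeating the last entry of a tuple embeds $Z^l$ as a compact subset of $Z^*$. Extend each $g_l$ to $Z^*$ by Tietze's theorem, and stack the extensions into $g:Z^*\to\mathbb R^{kp}$.

Run the construction of Section 4.2 with $Z^*$ in place of $Z$, with $kp$ outputs, and with $t=1$. The set $Y$ is again $m$-thin, since now the uncovered rows of every input take at most $m$ values. With $N'=(n-1)d\le2N$, the width is at most
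$$4d+2+3N'^{\,1-1/k}\min\{kp,N'\}^{1/k}\ \le\ 4d+2+6k^{1/k}\Lambda\ \le\ 4d+2+9\Lambda .$$
Two $l$-tuples with equal features still have equal features after padding. Lemma 3, whose proof holds for any edge size, therefore gives a decoder for each $l$. One DeepSets network close enough to $\Phi_f$ serves all $k$ decoders. ∎

**The cost of narrow features.** The grids become finer as $\epsilon$ decreases, so the construction gives no uniform Lipschitz bound. This cannot be avoided.

**Proposition 1.** *There are a domain without repeated rows and a target, linear on each component of the domain, with the following property. If models of width $d_1$ converge uniformly to the target, and their maps $\phi$ and $\psi$ have uniformly bounded Lipschitz constants, then*
$$d_1\ge\tfrac12\min\{nd/k,\ p\,(n-1)!/(n-k)!\}.$$

## 5 Applications

The table evaluates the bounds, with $p=1$, at the largest set sizes in the three tasks of [1]. The lower bounds come from Lemma 4(b) with distinct rows and $m=12,13,8$. The upper bounds are $W_m$ with $m=15,17,6$.

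| Task | $(n,d,k)$ | Width used in [1] | $2nd+d+1$ | New bounds on $W$ |
|---|---|---|---|---|
| Particle partitioning | $(14,10,2)$ | 5 | 291 | $11\le W\le71$ |
| Delaunay triangulation | $(80,2,2)$ | 80 | 323 | $12\le W\le43$ |
| Convex hull | $(100,3,3)$ | 512 | 604 | $38\le W\le132$ |

These are worst-case bounds over all continuous targets. A particular task may need less width, and the bounds do not address training.

## 6 Conclusion

The least width of a universal Set2Graph model has order $d+\Lambda$. For fixed $d$, $k$ and $p$ this is $n^{1-1/k}$, so universality does not require the features on an edge to determine the input set. Two questions remain: the leading constant in (1), and whether Theorem 3 holds on domains with repeated points.

# Supplementary Material

## A1 Proofs

Polynomials of degree at most $j$ take arbitrary prescribed values at any $j$ distinct points of a Euclidean space. We combine this with a standard general-position fact.

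**Lemma A1.** *Let $\mathcal M$ be a smooth manifold of dimension less than $c$, and let $P$ be a finite-dimensional vector space. Let $H:\mathcal M\times P\to\mathbb R^c$ be smooth, with $H(\xi,\cdot)$ affine and onto for each $\xi$. Then $H(\cdot,\pi)$ has no zero for almost every $\pi\in P$.*

*Proof.* The map $H$ is a submersion, so $H^{-1}(0)$ is empty or a manifold of dimension $\dim\mathcal M+\dim P-c<\dim P$. Its projection to $P$ has measure zero. ∎

**Proof (of Lemma 1).** Put $\gamma=\delta/3$. For polynomial maps $\pi_1,\dots,\pi_w:\mathbb R^d\to\mathbb R^{D+d}$ of degree at most $n$, let $\mathcal U_r$ consist of the nonempty sets
$$\big\{(b,x)\in E:\ (b,x)+\pi_r(x)\in\gamma\,(a+(0,1)^{D+d})\big\},\qquad a\in\mathbb Z^{D+d}.$$
These sets are open, disjoint and finite in number. If the coefficients are small enough, then $|\pi_r(x)|\le\gamma$ for all $(b,x)\in E$, and every cell has diameter at most $\delta$. We show that almost every $\pi=(\pi_1,\dots,\pi_w)$ has the remaining property.

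Suppose that the uncovered rows of some $X$ form an index set $I$ with $|I|\ge t$, and take distinct values $y_1,\dots,y_v$ with $m<v\le n$. For each $j\in[v]$ and $r\in[w]$ there are a coordinate $c_{jr}$ and an integer $a_{jr}$ such that
$$\big[(\eta(X),y_j)+\pi_r(y_j)\big]_{c_{jr}}=\gamma a_{jr}. \tag{A1}$$
Fix $I$, $v$, the assignment of the rows in $I$ to indices $j$, and all $c_{jr}$ and $a_{jr}$. There are countably many such choices.

The matrix $X$ is now parametrized by the distinct points $y_j$ and the rows outside $I$. These form a manifold of dimension at most $vd+(n-t)d$. By interpolation, the $vw$ left sides of (A1) define a surjective affine function of $\pi$. Moreover,
$$vw-vd\ \ge\ (m+1)(w-d)\ >\ (n-t)d .$$
By Lemma A1, (A1) has no solution for almost every $\pi$. A countable union of null sets is null, so we can choose a small $\pi$ that works for all choices. ∎

Lemma 2 rests on a finite-dimensional statement. It must hold for every configuration of points, with no exceptional set.

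**Lemma A2.** *Let $q=d+pm^{k-1}$. There are polynomial maps $A_s:(\mathbb R^d)^k\to\mathbb R^{p\times q}$ such that, for every $S\subset\mathbb R^d$ with $1\le|S|\le m$, the linear map*
$$T_S:(\mathbb R^q)^S\to(\mathbb R^p)^{S^k},\qquad (T_Su)(y)=\sum_{s=1}^kA_s(y)u(y_s),$$
*is onto.*

*Proof.* Let $A=(A_1,\dots,A_k)$ range over polynomial maps of degree at most $m^k$. Suppose $T_S$ is not onto for $S=\{a_1,\dots,a_v\}$. For $\mathbf j\in[v]^k$, write $a_{\mathbf j}=(a_{j_1},\dots,a_{j_k})$. Some Euclidean unit vector $\omega=(\omega_{\mathbf j})\in(\mathbb R^p)^{[v]^k}$ is orthogonal to the range, which means that
$$\sum_{(s,\mathbf j):\,j_s=c}A_s(a_{\mathbf j})^T\omega_{\mathbf j}=0\in\mathbb R^q\qquad\text{for all }c\in[v]. \tag{A2}$$
After deleting unused points of $S$, we may assume that every $c\in[v]$ occurs in some $\mathbf j$ with $\omega_{\mathbf j}\ne0$.

For fixed $v$, the pairs $(a,\omega)$ with distinct $a_c$ and with this property form an open subset of $(\mathbb R^d)^v\times\mathbb S^{pv^k-1}$. Its dimension is $vd+pv^k-1<vq$.

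Fix such a pair. By interpolation, the matrices $A_s(a_{\mathbf j})$ can be prescribed independently. Each occurs in only one of the $v$ vector equations (A2), and each equation contains a matrix applied to a nonzero $\omega_{\mathbf j}$. The left sides therefore define a linear map of $A$ onto $\mathbb R^{vq}$. Applying Lemma A1 for each $v\le m$ shows that almost every $A$ works. ∎

**Proof (of Lemma 2).** Take $A_s$ from Lemma A2. For $b\in B$, let $S_b$ be the set of entries of the tuples of $Y$ above $b$, so $|S_b|\le m$. Extend $g(b,\cdot)$ from these tuples to $S_b^k$ by zero, and choose a preimage $u_b$ under $T_{S_b}$. Extend $u_b$ continuously to $\mathbb R^d$ without increasing its supremum norm. If $S_b$ is empty, put $u_b=0$.

The set
$$\Big\{(b',y)\in Y:\ \Big|\sum_sA_s(y)u_b(y_s)-g(b',y)\Big|\ge\epsilon\Big\}$$
is compact, and its projection to $B$ misses $b$. Let $O_b$ be the complement of that projection. Choose a finite partition of unity $(\rho_j)$ on $B$ subordinate to sets $O_{b_j}$, and put
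$$u(b,x)=\sum_j\rho_j(b)\,u_{b_j}(x).$$
At each point of $Y$, the vector $Tu-g$ is a convex combination of vectors of norm less than $\epsilon$.

Now suppose $K$ has no repeated rows. For each $v\le\min\{m,n\}$, the $v$-tuples of distinct rows of members of $K$ form a compact set. On it the right inverse $T_S^T(T_ST_S^T)^{-1}$ is continuous, hence bounded. Choosing every $u_b$ with this right inverse gives the norm bound. ∎

**Proof (of Lemma 3).** For each $a\in\bar f(Z)$, pick $z_a$ with $\bar f(z_a)=a$. The compact set $\bar f(\{z:|g(z)-g(z_a)|\ge\epsilon\})$ misses $a$. Let $O_a$ be its complement. Take a finite partition of unity $(\rho_j)$ on $\bar f(Z)$ subordinate to sets $O_{a_j}$, and put $\psi_0=\sum_j\rho_j\,g(z_{a_j})$.

Then $|\psi_0\circ\bar f-g|<\epsilon$ on $Z$, and by compactness the maximum is also less than $\epsilon$. This strict inequality survives replacing $\psi_0$ by a sufficiently close MLP $\psi$. Since $\psi$ is Lipschitz, it also survives a sufficiently small perturbation of $\Phi_f$. ∎

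**Proof (of Lemma 4).** We use the Borsuk–Ulam theorem [18]: a continuous map $\mathbb S^{h-1}\to\mathbb R^c$ with $c<h$ identifies some antipodal pair.

(a) On $[-2,2]^{n\times d}$, let every coordinate of $G(X)_{\mathbf i}$ be $\langle x_{i_1},x_{i_2}\rangle$ clipped to $[-1,1]$. Fix distinct $c_5,\dots,c_n$ in the open Euclidean unit ball. For $\xi\in\mathbb S^{d-1}$, put
$$X(\xi)=(\xi,-\xi,2\xi,-2\xi,c_5,\dots,c_n)^T .$$
Equivariance gives $\phi(X(-\xi))_1=\phi(X(\xi))_2$. If $d_1<d$, Borsuk–Ulam therefore gives $\xi$ with $\phi(X(\xi))_1=\phi(X(\xi))_2$. Take an edge beginning with $(1,3)$ and its image under the transposition $(1\,2)$. The model has the same output on both, while the target values are $1$ and $-1$.

(b) Let $h=\min\{vd,pM\}$. The matrices satisfying all row equalities of $X^0$ form a vector space of dimension $vd$. Choose an injective affine map $\xi\mapsto X(\xi)$ from $\mathbb R^h$ into this space, with $X(0)=X^0$. Surround the distinct rows of $X^0$ by disjoint balls, and scale the map so that every row stays in its ball for $\xi\in\mathbb S^{h-1}$. Then $\eta(X(\xi))$ determines $\xi$. Let $K$ be a cube $[-R,R]^{n\times d}$ containing these matrices.

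Choose edges $\mathbf i^1,\dots,\mathbf i^M$ inside $I$ that carry distinct tuples of rows of $X^0$. Let $z(\xi,j)\in Z$ be the point given by $(X(\xi),\mathbf i^j)$. The map $z$ is continuous and injective on $\mathbb S^{h-1}\times[M]$, because $\eta$ determines $\xi$ and the balls determine $j$. By Tietze's theorem there is a continuous $g:Z\to[-1,1]^p$ with
$$\big(g(z(\xi,1)),\dots,g(z(\xi,M))\big)=(\xi/|\xi|,\,0)\in\mathbb R^{pM}.$$

Choose one index of $I$ for each row value, and list the features $\phi(X(\xi))_i$ at these indices. The list has at most $md_1<h$ coordinates, so it agrees at some pair $\pm\xi$. By equivariance, equal rows have equal features. Hence all features in $I$ agree at $\pm\xi$, and so do the outputs on every $\mathbf i^j$. Some coordinate of the target equals $1$ at one of these two inputs and $-1$ at the other. ∎

**Proof (of Theorem 3).** Let $w$ be as in Lemma 1 with $t=k$, and let $q$ and $T$ be as in Lemma 2. We construct continuous maps $\tau_1,\dots,\tau_w:E\to\mathbb R^2$ such that every $g\in C(Z,\mathbb R^p)$ can be written as
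$$g(b,y)=(Tu)(b,y)+\sum_{s=1}^k\sum_{r=1}^wg_{s,r}\big(y,\tau_r(b,y_s)\big), \tag{A3}$$
with continuous $u$ and $g_{s,r}$. The features $(x,u,\tau_1,\dots,\tau_w)$ then prove the theorem, after extending the $g_{s,r}$ by Tietze's theorem.

*Step 1: choosing $\tau$.* For $\tau\in C(E,\mathbb R^2)^w$ and $j\ge1$, put
$$E_j(\tau)=\{e\in E:\text{ for each $r$ there is }e'\in E\text{ with }|e-e'|\ge1/j\text{ and }\tau_r(e')=\tau_r(e)\}.$$
Since $E$ is compact, the relation $e\in E_j(\tau)$ is closed in $(e,\tau)$. Let $m^*=\max\{k,m+1\}$. Let $\mathcal O_j$ be the set of $\tau$ for which no $X\in K$ has $m^*$ indices $i$ with $(\eta(X),x_i)\in E_j(\tau)$. Since $K$ is compact, $\mathcal O_j$ is open.

Let $\mathcal P$ be the set of $\tau$ for which each $\tau_r$ takes values in some finite polygonal tree $\Gamma_r\subset\mathbb R^2$. We claim that $\mathcal P\cap\mathcal O_j$ is dense in $\mathcal P$.

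Given $\tau\in\mathcal P$ and $\epsilon>0$, choose $\delta<1/j$ such that, for every $r$, points at distance at most $\delta$ have images at path distance less than $\epsilon$ in $\Gamma_r$. Take the cell system of Lemma 1, with functions $h_U$ as in Section 4.2. Rows are distinct, so among any $m^*$ rows of any $X\in K$ at least one is covered. By compactness there is a uniform $c>0$ such that one of these rows has $h_U\ge c$ for some $U$. Put $\lambda_U=\min\{1,h_U/c\}$.

For each $U\in\mathcal U_r$, attach to $\Gamma_r$ a new segment of length less than $\epsilon$, based at a point of $\tau_r(U)$. Choose the segments to meet $\Gamma_r$ and each other only at base points, so the result is again a tree. Let $o_U$ be the free end of the segment for $U$.

For $e\in U\in\mathcal U_r$, let $\tau'_r(e)$ be the point at fraction $\lambda_U(e)$ of the way along the tree path from $\tau_r(e)$ to $o_U$. Outside the cells of layer $r$, put $\tau'_r=\tau_r$. The map $\tau'_r$ is continuous, since paths in a finite tree vary continuously with their endpoints and $\lambda_U$ vanishes off $U$. It lies within $2\epsilon$ of $\tau_r$.

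The fiber of $\tau'_r$ over $o_U$ is exactly $\{\lambda_U=1\}\subset U$, which has diameter less than $1/j$. So no point with $\lambda_U=1$ belongs to $E_j(\tau')$. Thus $\tau'\in\mathcal P\cap\mathcal O_j$, proving the claim.

Baire's theorem in the nonempty complete space $\overline{\mathcal P}$ now gives a $\tau$ that lies in every $\mathcal O_j$. Fix it. The sets
$$Y_j=\{z\in Z:e_s(z)\in E_j(\tau)\text{ for all }s\}$$
are compact and increasing. They are also $m$-thin: an input with at least $k$ but fewer than $m^*$ rows in $E_j(\tau)$ has at most $m$ such rows. Put $Y_\infty=\bigcup_jY_j$.

*Step 2: duality.* Define $\chi_{s,r}(b,y)=(y,\tau_r(b,y_s))$ on $Z$. Let $Z_{s,r}$ be the set of points that are alone in their $\chi_{s,r}$-fiber. It is Borel, since its complement is the union over $j$ of the closed sets of points that share a fiber with a point at distance at least $1/j$.

If $z\notin Y_\infty$, then some $e_s(z)$ lies in no $E_j(\tau)$. It is therefore alone in its $\tau_r$-fiber for some $r$, and $z\in Z_{s,r}$. So the sets $Z_{s,r}$ cover $Z\setminus Y_\infty$.

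The right side of (A3) defines a bounded linear operator
$$L:\ C(E,\mathbb R^q)\times\prod_{s,r}C(\chi_{s,r}(Z),\mathbb R^p)\ \to\ C(Z,\mathbb R^p),$$
where the product has the maximum norm. For an $\mathbb R^p$-valued measure $\nu$ on $Z$, in total variation norms,
$$\|L^*\nu\|=\|T^*\nu\|+\sum_{s,r}\|(\chi_{s,r})_*\nu\| .$$
An operator between Banach spaces is onto if its adjoint is bounded below [19, Theorem 4.13]. To verify this condition, write $\nu=\nu_0+\nu_1$, where $\nu_0$ is the restriction to $Y_\infty$.

Each compact subset of $Z_{s,r}$ is the full preimage of its image under $\chi_{s,r}$, and disjoint such sets have disjoint images. Inner regularity therefore bounds the variation of $\nu$ on $Z_{s,r}$ by $\|(\chi_{s,r})_*\nu\|$. Summing gives $\|\nu_1\|\le\|L^*\nu\|$.

Next let $\nu'$ be supported on $Y_j$. Given $g\in C(Y_j,\mathbb R^p)$ of norm at most $1$ and $\epsilon>0$, the bounded form of Lemma 2 gives $u$ with
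$$\int g\,d\nu'\ \le\ \int Tu\,d\nu'+\epsilon\|\nu'\|\ \le\ C\|T^*\nu'\|+\epsilon\|\nu'\| .$$
Hence $\|\nu'\|\le C\|T^*\nu'\|$, with $C$ independent of $j$. The restrictions of $\nu$ to $Y_j$ converge to $\nu_0$ in norm, so
$$\|\nu_0\|\le C\|T^*\nu_0\|\le C\|T^*\nu\|+C\|T\|\,\|\nu_1\| .$$
Altogether $\|\nu\|\le(1+C+C\|T\|)\,\|L^*\nu\|$. Thus $L$ is onto, which is (A3). ∎

**Proof (of Proposition 1).** Let $Q$ be a closed ball of matrices with distinct rows, small enough that its permuted copies are disjoint, and let $K$ be their union. Put $J=p\,n!/(n-k)!$. Every linear map $G:\mathbb R^{nd}\to\mathbb R^J$, restricted to $Q$, extends equivariantly to a target on $K$.

Suppose this target is a uniform limit of models whose encoders and decoders are $\kappa$-Lipschitz. Subtract from each encoder its value at the center of $Q$. By Arzelà–Ascoli, a subsequence converges on $Q$ to a Lipschitz map $\Phi$, and
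$$|G(X)_{\mathbf i}-G(X')_{\mathbf i}|\le\kappa\max_s|\Phi(X)_{i_s}-\Phi(X')_{i_s}|\qquad(X,X'\in Q).$$
By Rademacher's theorem, $\Phi$ is differentiable at some interior point. Let $V_i\in\mathbb R^{d_1\times nd}$ be the derivative of its $i$-th row there. The inequality gives $\bigcap_s\ker V_{i_s}\subset\ker G_{\mathbf i}$. Each coordinate of $G_{\mathbf i}$ is therefore a linear combination of the $kd_1$ rows of $V_{i_1},\dots,V_{i_k}$.

Thus $G$ lies in the image of a polynomial map with $n^2d\,d_1+Jkd_1$ parameters. If this number is less than $Jnd$, the image has measure zero in the space of linear maps. Choose $G$ outside these finitely many null sets. Then
$$d_1\ \ge\ \frac{Jnd}{n^2d+Jk}\ \ge\ \frac12\min\Big\{\frac Jn,\frac{nd}k\Big\}. \qquad ∎$$
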